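# The cost of independent samples in transform MCMC schemes for smooth copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A transform MCMC scheme samples a copula $C$ from a Markov chain whose output has copula $C$ and unknown marginals. We ask how many steps of the chain are needed to produce $n$ points which are close, in total variation, to an i.i.d. sample from $C$. We assume that the chain is geometrically ergodic and that $C$ has a smooth positive density on the closed unit cube. We identify a constant $\tau^\star$, a largest ratio of variances, and give a rank-based algorithm whose error vanishes with $\lceil\tau n\rceil$ steps whenever $\tau\ge\tau^\star$. For reversible chains, $\tau^\star$ is finite, and no algorithm with $\tau<\tau^\star$ succeeds uniformly on a neighbourhood of the kernel. In this case we also find the exact limit of the minimax error for every $\tau$. For a $d$-dimensional copula with one Gaussian factor and logistic errors, sampled by the preconditioned Crank–Nicolson chain with parameter $\kappa\in[0,1)$, $\tau^\star$ is of order $d/(1-\kappa)$. Without smoothness, order $n\log n$ steps may be necessary. Only steps of the chain are counted, not post-processing time.

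MSC 2020: 62H05, 60J22, 62B15

KEYWORDS: copula model, Markov chain Monte Carlo, effective sample size, total variation

## 1 Introduction

### 1.1 Statement of the problem

Let $\mathcal X$ be a random vector in $\mathbb R^d$, $d\ge2$, specified by its marginal c.d.f.'s $F^{(i)}$ and by a copula $C$. As in Bénézet, Gobet and Targino [BGT21], $C$ is only accessible as the copula of $\mathcal Y=\Phi(\mathcal Z)$, where $\mathcal Z$ is sampled by a Markov chain and the marginals $G^{(i)}$ of $\mathcal Y$ are unknown. Their scheme replaces $G^{(i)}$ by a running empirical c.d.f., and they bound the error on a single output and on Monte Carlo averages.

Simulated scenarios are often stored and passed to procedures designed for i.i.d. data. What matters then is the joint law of the whole output, which leads to the following question.

*How many steps $N$ of the chain are needed to produce $n$ points that no test can tell from an i.i.d. sample of $C$?*

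There are two obstacles.

- The draws are dependent. Thinning removes the dependence, but the usual coupling bound requires gaps of order $\log n$.
- The marginals are learnt with an error of order $N^{-1/2}$, which is common to all outputs. If $N$ is proportional to $n$, this is precisely the size of error that $n$ points can reveal.

We show that, for a reversible geometrically ergodic chain and a copula with a smooth positive density on $[0,1]^d$, the answer is nevertheless $N\sim\tau^\star n$, where

$$\tau^\star=\sup_g\ \frac{\text{asymptotic variance of the rank estimator of }\int g\,dC}{\text{variance of }g\text{ under }C}.$$

Theorem 2.3 attains this cost without knowledge of the chain. Theorem 2.4 shows that it cannot be lowered in the local minimax sense. Corollary 2.5 gives the best error for smaller budgets. To our knowledge this question has not been considered before.

The closest work is on sample amplification [AGSV20, AGH+22], where i.i.d. draws are turned into a slightly larger sample of the *same* law. We borrow from it the idea of producing a sufficient statistic and then sampling conditionally on it. The general framework is Le Cam's comparison of experiments, whose Gaussian case is classical [Tor91]; see [Nus96] for the Gaussian approximation of density models. We also use the log-polynomial approximation of densities of [BS91]. In our problem the input is dependent, the target differs from the law of the input, and we seek the exact constant.

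### 1.2 Examples

**Example 1.1** (Independent sampler). With i.i.d. input and known marginals, one draw gives one output. Unknown marginals are known to cause a loss of information on the parameters of a Gaussian copula [KW97, HNW14]. Those results concern estimation, as does the analysis in [Mai15] of the reordering method of [IC82]. We find that $\tau^\star>1$ for every copula in our class except the independence copula (Proposition 2.2).

**Example 1.2** (Effective sample size). The effective sample size of a chain compares the variance of one ergodic average with that of an i.i.d. average [Gey92]. Ergodic averages are efficient when the kernel is unknown [GW95, GW99]. Under our assumptions, the smallest effective sample size over all test functions can actually be delivered as an asymptotically i.i.d. sample; see also Section 2.5.

**Example 1.3** (Factor copula). Among the linear factor models of [OP17], take

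$$\mathcal Y^{(i)}=\beta\mathcal M+\epsilon^{(i)},\qquad 1\le i\le d,\tag{1.1}$$

with $\beta>0$, $\mathcal M$ standard Gaussian and the $\epsilon^{(i)}$ standard logistic, all independent. The marginals are logistic-normal integrals. Not knowing them makes the cost grow linearly with $d$ (Theorem 3.1).

### 1.3 Organization of the paper

Section 2 contains the algorithm, the assumptions and the main statements. Section 3 treats the model (1.1) and shows that smoothness cannot be dropped. The main results are proved in Section 4, and Section 5 concludes. Standard tools are recalled in Appendix A.

We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_p$ for the $L_p$ norm of a random variable, and $d_{TV}\in[0,1]$ for the total variation distance. For a symmetric matrix $M$, the matrices $M_+$ and $\mathrm{Id}\vee M$ are defined by acting on the eigenvalues.

## 2 Main results

### 2.1 Setting

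Let $(\mathcal Z_k)_{k\ge0}$ be a Markov chain on a Borel subset of a Euclidean space, with kernel $\mathcal P$, invariant law $\pi$ and deterministic initial point $z_0$. Let $\Phi$ be a measurable map to $\mathbb R^d$, and $\mathcal Y_k=\Phi(\mathcal Z_k)$. For $\mathcal Z\sim\pi$, let $G^{(i)}$ be the c.d.f. of $\Phi^{(i)}(\mathcal Z)$, and set

$$\mathsf u(z)=\big(G^{(i)}(\Phi^{(i)}(z))\big)_{i=1}^d,\qquad U=\mathsf u(\mathcal Z),\qquad W_k=\mathsf u(\mathcal Z_k).$$

We identify the copula $C$ with the law of $U$.

Fix a budget $\tau\in(0,\infty)$ and put $N=\lceil\tau n\rceil$. A *converter* $T$ is a randomized map from $(\mathcal Y_1,\dots,\mathcal Y_N)$ to $(V_1,\dots,V_n)\in([0,1]^d)^n$. Its error is

$$\mathrm{err}_n(T,\mathcal P)=d_{TV}\big(\mathrm{Law}(V_1,\dots,V_n),\,C^{\otimes n}\big).$$

Applying the quantile functions $(F^{(i)})^{-1}$ does not increase this distance. Upper bounds therefore carry over to samples of $\mathcal X$, whatever its tails.

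### 2.2 The algorithm

Let $m=\lceil n^\alpha\rceil$, where $\alpha>0$ is small and depends only on $d$. Let $\phi$ be the vector of the $J=m^d-1$ non-constant orthonormal tensor Legendre polynomials on $[0,1]^d$ of degree less than $m$ in each variable. For a set of times $I$, define the ranks and the rank estimator

$$R_{k,I}^{(i)}=\frac1{|I|}\sum_{l\in I}\mathbf 1_{\mathcal Y_l^{(i)}\le\mathcal Y_k^{(i)}},\qquad \hat\mu_I=\frac1{|I|}\sum_{k\in I}\phi(R_{k,I}).$$

Let $b=\lfloor\sqrt N\rfloor$, $A=\lfloor N/b\rfloor$ and $I_a=\{(a-1)b+1,\dots,ab\}$. Finally, for $\Sigma$ positive definite and $\Gamma$ positive semi-definite, put

$$D(\Sigma,\Gamma)=\Sigma^{1/2}\big(\mathrm{Id}-\tau^{-1}\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\big)_+^{1/2}.$$

---

**Algorithm 1: conversion of $N$ MCMC steps into $n$ copula samples**

**Input:** $\mathcal Y_1,\dots,\mathcal Y_N$. **Output:** $V_1,\dots,V_n$.

1. Set $\hat\mu=\hat\mu_{\{1,\dots,N\}}$ and $\hat c=1+\hat\mu\cdot\phi$.
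2. Let $\hat\Sigma$ be the covariance of $\phi$ under the density $\hat c$. Set $\hat\vartheta=\int\phi\log\hat c$ and $\hat\Gamma=\frac bA\sum_{a=1}^A(\hat\mu_{I_a}-\hat\mu)(\hat\mu_{I_a}-\hat\mu)^\top$.
3. Draw $\xi\sim\mathcal N(0,\mathrm{Id})$ and set $t=\hat\mu+n^{-1/2}D(\hat\Sigma,\hat\Gamma)\xi$.
4. Draw a uniformly shifted grid of cubes of side $\eta=n^{-17/32}$ in $\mathbb R^J$. Let $Q(t)$ be the cube containing $t$.
5. Sample $(V_1,\dots,V_n)$ from the density proportional to
$$\exp\Big(\hat\vartheta\cdot\sum_{k=1}^n\phi(v_k)\Big)\,\mathbf 1\Big\{\frac1n\sum_{k=1}^n\phi(v_k)\in Q(t)\Big\}.$$

If $\min\hat c\le0$, or if the set in line 5 is Lebesgue-null, return a fixed default value.

---

Line 3 adds to the estimation error the noise needed to reach the fluctuation of a true sample mean. This is possible in the directions where the estimation error is not already too large.

### 2.3 Assumptions

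For a function $\mathcal L\ge1$ and a signed kernel $\mathcal K$, let $\|\mathcal K\|_{\mathcal L}=\sup_z\sup_{|f|\le\mathcal L}|\mathcal Kf(z)|/\mathcal L(z)$.

**(A-i)** There are a finite measurable $\mathcal L\ge1$ and constants $K_0<\infty$, $\rho\in(0,1)$ such that $\pi(\mathcal L)\le K_0$, $\mathcal L(z_0)\le K_0$ and $\|\mathcal P^k-\pi\|_{\mathcal L}\le K_0\rho^k$ for all $k\ge0$.

**(A-ii)** The c.d.f.'s $G^{(i)}$ are continuous.

**(A-iii)** $C$ has a density $c$ which is positive and infinitely differentiable on $[0,1]^d$.

**Remark 2.1.** (a) Assumption (A-i) follows from the Lyapunov assumption of [BGT21], see Theorem A.1 there. It implies $\sup_k\mathbb E\mathcal L(\mathcal Z_k)\le K_0+K_0^2$.

(b) Assumption (A-iii) holds for (1.1). It excludes unbounded densities, in particular non-trivial Gaussian copulas and the tail-dependent models of [BGT21].

### 2.4 Main results

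Assumptions (A-i)–(A-iii) hold throughout, except in Section 3.2. For $g$ of class $C^1$ on $[0,1]^d$, define the classical influence function of a rank statistic [RSZ72]:

$$Bg(u)=g(u)-\mathbb Eg(U)+\sum_{i=1}^dh_i(u_i),\qquad h_i(x)=\mathbb E\big[\partial_ig(U)(\mathbf 1_{x\le U_i}-U_i)\big].\tag{2.1}$$

For scalar or vector $g$, let $f=Bg\circ\mathsf u$ and

$$\Gamma(g)=\sum_{k\in\mathbb Z}\mathrm{Cov}_\pi\big(f(\mathcal Z_0),f(\mathcal Z_k)\big),$$

computed for the stationary chain. The *cost* and the *error profile* are

$$\tau^\star=\sup_g\frac{\Gamma(g)}{\mathrm{Var}\,g(U)},\qquad \delta_\tau=\sup_g\ d_{TV}\Big(\mathcal N(0,\mathrm{Id}),\ \mathcal N\big(0,\mathrm{Id}\vee\tau^{-1}\Gamma(g)\big)\Big).\tag{2.2}$$

The first supremum is over non-constant polynomials. The second is over finite vectors of polynomials with $\mathrm{Cov}\,g(U)=\mathrm{Id}$. Thus $\delta_\tau=0$ if and only if $\tau\ge\tau^\star$.

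**Proposition 2.2** (The cost). *(i) $B$ extends to a bounded operator on $L_2(C)$. If $\mathcal P$ is reversible, then $\mathcal S=(\mathrm{Id}+\mathcal P)(\mathrm{Id}-\mathcal P)^{-1}$ is bounded and invertible on the centred functions of $L_2(\pi)$, and $\Gamma(g)=\pi(f\,\mathcal Sf^\top)$. In that case $\tau^\star<\infty$, and its supremum may be taken over all non-constant $g\in L_2(C)$.*

*(ii) For the independent sampler, $\tau^\star\ge1$, with equality if and only if $c\equiv1$.*

**Theorem 2.3** (Conversion). *There are $\alpha>0$ and an integer $r$, depending only on $d$, such that Algorithm 1, denoted by $T_n$, satisfies*

$$\mathrm{err}_n(T_n,\mathcal P)\le\delta_\tau+Kn^{-1/40},\qquad n\ge2.$$

*The constant $K$ depends only on $d,\tau,K_0,\rho$, a lower bound on $c$ and an upper bound on $\|c\|_{C^r}$. In particular the error tends to $0$ if $\tau\ge\tau^\star$.*

A converter tailored to one known kernel needs no data, so a converse must let the kernel vary. Fix $\Phi$, $z_0$ and $\mathcal L$. Let $\mathfrak R$ be the set of reversible kernels satisfying (A-i)–(A-iii) with these data, equipped with the distance

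$$\|\mathcal P-\mathcal P'\|_{\mathcal L}+\|c-c'\|_{C^r}.$$

**Theorem 2.4** (Optimality). *Let $\mathcal P\in\mathfrak R$ and let $\mathfrak O$ be a neighbourhood of $\mathcal P$ in $\mathfrak R$. Every sequence of converters $T_n$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P'\in\mathfrak O}\mathrm{err}_n(T_n,\mathcal P')\ge\delta_\tau(\mathcal P).$$

*This holds even if the converters observe $\mathcal Z_1,\dots,\mathcal Z_N$.*

The two theorems immediately give the following.

**Corollary 2.5** (Exact minimax error). *Let $\mathfrak O\subset\mathfrak R$ be a non-empty open set on which the quantities determining $K$ in Theorem 2.3 can be chosen uniformly. Then*

$$\lim_{n\to\infty}\ \inf_T\ \sup_{\mathcal P\in\mathfrak O}\mathrm{err}_n(T,\mathcal P)=\sup_{\mathcal P\in\mathfrak O}\delta_\tau(\mathcal P).$$

*The limit is zero if and only if $\tau\ge\sup_{\mathfrak O}\tau^\star$.*

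By Section A.1, every sufficiently small ball of $\mathfrak R$ is such a set.

### 2.5 Extension to known marginals

If the $G^{(i)}$ are known, use $W_k$ instead of the ranks and replace $Bg$ by $g-\mathbb Eg(U)$. Theorem 2.3 holds with the same proof, the remainder in Lemma 4.2 being zero. For a reversible chain whose spectrum on centred functions lies below $\lambda<1$, it follows that $(1+\lambda)/(1-\lambda)$ steps per sample suffice. There is no logarithmic factor, and this constant does not depend on $d$.

## 3 Applications

### 3.1 A factor copula with the pCN sampler

Consider (1.1) and let $H$ be the logistic c.d.f. We take $\mathcal Z$ standard Gaussian in $\mathbb R^{d+1}$, with $\mathcal M$ as first coordinate, and obtain the $\epsilon^{(i)}$ from the other coordinates by the quantile transform. The preconditioned Crank–Nicolson (pCN) chain is

$$\mathcal Z_k=\kappa\mathcal Z_{k-1}+\sqrt{1-\kappa^2}\,\xi_k,$$

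with i.i.d. standard Gaussian $\xi_k$. It is reversible and satisfies (A-i), see [BGT21, Proposition A.2]. Hermite polynomials of degree $j$ are eigenfunctions with eigenvalue $\kappa^j$.

**Theorem 3.1.** *The model satisfies (A-i)–(A-iii). There is $K_\beta$, depending only on $\beta$, such that for all $d\ge2$ and $\kappa\in[0,1)$,*

$$\frac1{K_\beta}\,\frac d{1-\kappa}\le\tau^\star\le K_\beta\,\frac d{1-\kappa}.$$

*Proof.* **Regularity.** We have $H(y-\beta x)=k_x(H(y))$, where $k_x(w)=w/(w+(1-w)e^{\beta x})$. On $[0,1]$, $k_x'\ge e^{-\beta|x|}$, and each derivative of $k_x$ grows at most exponentially in $|x|$. Hence $\bar k=\mathbb Ek_{\mathcal M}$ is a smooth diffeomorphism of $[0,1]$, and the common marginal is $G=\bar k\circ H$.

Given $\mathcal M=x$, the $U_i$ are i.i.d. with density $\gamma_x=(k_x\circ\bar k^{-1})'$. Therefore $c(u)=\mathbb E\prod_i\gamma_{\mathcal M}(u_i)$ is smooth and positive. Moreover $\mathcal J=\mathbb E[(\gamma_{\mathcal M}'/\gamma_{\mathcal M})^2(U_1)]$ is finite and depends only on $\beta$.

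**Upper bound.** Let $g$ be a polynomial, $h_i$ as in (2.1), and $a_i(x)=\int_0^xh_i$. Then $a_i(0)=a_i(1)=0$ and $\sup a_i^2\le\int h_i^2$. Fubini's theorem and an integration by parts given $\mathcal M$ yield

$$\int h_i^2=\mathbb E[\partial_ig(U)a_i(U_i)]=-\mathbb E[g(U)s_i],\qquad s_i=\frac{(a_i\gamma_{\mathcal M})'}{\gamma_{\mathcal M}}(U_i).$$

Given $\mathcal M$, the $s_i$ are independent and centred. Also $\mathbb Es_i^2\le2(1+\mathcal J)\int h_i^2$. Summing over $i$ and using the Cauchy–Schwarz inequality, we get $\sum_i\int h_i^2\le2(1+\mathcal J)\mathrm{Var}\,g(U)$. Consequently

$$\Gamma(g)\le\frac{1+\kappa}{1-\kappa}\mathrm{Var}\,Bg(U)\le\frac{1+\kappa}{1-\kappa}\big(2+4d(1+\mathcal J)\big)\mathrm{Var}\,g(U).$$

**Lower bound.** The function $\chi=\mathcal M^2-1$ has variance $2$ and eigenvalue $\kappa^2$. So, for $g\in L_2(C)$,

$$\Gamma(g)\ge\frac{1+\kappa^2}{1-\kappa^2}\,\frac{\mathbb E[Bg(U)\chi]^2}2\ge\frac{\mathbb E[Bg(U)\chi]^2}{4(1-\kappa)}.\tag{3.1}$$

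The function $a(x)=\mathbb E[\chi\mathbf 1_{U_1\le x}]$ is smooth and vanishes at $0$ and $1$. For polynomial $g$,

$$\mathbb E[Bg(U)\chi]-\mathbb E[g(U)\chi]=\sum_i\mathbb E[\partial_ig(U)a(U_i)]=-\sum_i\int g\,\partial_i\big(a(u_i)c\big)\,du.\tag{3.2}$$

By continuity the two outer members agree for all $g\in L_2(C)$. The second equality still holds if $g$ is bounded and smooth in the open cube, with $a(u_i)\partial_ig$ bounded.

Gaussian integration by parts gives $a(G(y))=\beta^2G''(y)$. Put

$$\tilde a=\frac{a\circ G}{G'}=\beta^2(\log G')'.$$

This function is bounded because $|H''|\le H'$. It is non-increasing and non-constant because $G'$, a convolution of log-concave densities, is a log-concave density on $\mathbb R$. Let $\psi(x)=-e^{-x^2}$ and define $g$ by

$$g(U)=\sum_{j=1}^{\lfloor d/2\rfloor}\psi\big(\mathcal Y^{(2j-1)}-\mathcal Y^{(2j)}\big).$$

The terms are i.i.d. and independent of $\mathcal M$. Thus $\mathrm{Var}\,g(U)\le\lfloor d/2\rfloor$ and $\mathbb E[g(U)\chi]=0$. By (3.2), $\mathbb E[Bg(U)\chi]=\lfloor d/2\rfloor e_\beta$, where

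$$e_\beta=\mathbb E\Big[\psi'(\mathcal Y^{(1)}-\mathcal Y^{(2)})\big(\tilde a(\mathcal Y^{(1)})-\tilde a(\mathcal Y^{(2)})\big)\Big].$$

Since $\psi'(x)$ has the sign of $x$, we have $e_\beta<0$. Now (3.1) gives $\tau^\star\ge\lfloor d/2\rfloor e_\beta^2/(4(1-\kappa))$. ∎

### 3.2 Rough copulas

**Proposition 3.2.** *Let $\Phi$ be the identity on $[0,1)^d$ and fix $z_0$. Let $\mathfrak B$ be the set of reversible kernels with $\mathcal P(z,\cdot)\ge\pi/2$ for all $z$, where $\pi$ is a copula with density between $1/2$ and $3/2$. For converters using $N\le\frac17n\log n$ steps,*

$$\inf_T\ \sup_{\mathcal P\in\mathfrak B}\mathrm{err}_n(T,\mathcal P)\longrightarrow1.$$

*Proof.* Fix $n$, $N$ and $T$. The integer $L$ below will tend to infinity first.

Divide the cube into $2L^2$ strips according to the value of $\lfloor2L^2u_1\rfloor+\lfloor2L^2u_2\rfloor$ modulo $2L^2$. The uniform law on each strip is a copula. Label the strips by a uniformly random bijection with $\{1,\dots,2L\}\times\{1,\dots,L\}$, and call the first entry of the label the *group*. Let $\pi$ have density $3/2$ on the first $L$ groups, called heavy, and $1/2$ on the others. At each step the chain tosses a fair coin. It then either draws from $\pi$ (a refresh) or draws uniformly from its current group. This kernel belongs to $\mathfrak B$.

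Let $\mathcal E$ be the event that $n$ points lie in distinct groups and that at least $0.7n$ of them are heavy. Heavy groups have total mass $3/4$. By Hoeffding's inequality, $\pi^{\otimes n}(\mathcal E)\ge1-e^{-n/200}-o(1)$ as $L\to\infty$.

With probability $1-o(1)$, the labels at times $0,\dots,N$ are distinct. Condition on such labels and on the coins. The observed path then has a law which depends on neither, and the unused labels are assigned uniformly to the unvisited strips. There are two cases for the output.

- At most $n/4$ points lie in visited strips. On $\mathcal E$ the others lie in distinct unvisited strips, which are asymptotically heavy independently with probability $1/2$. Since $1/4+3/8<0.7$, Hoeffding's inequality bounds the contribution to the probability of $\mathcal E$ by $e^{-n/200}+o(1)$.
- More than $n/4$ points lie in visited strips. On $\mathcal E$ they single out more than $n/4$ times in $\{0,\dots,N\}$, chosen independently of the coins, and every gap between these times contains a refresh. At least $n/8-1$ gaps have length at most $8N/n$. The contribution is at most $(1-2^{-8N/n})^{n/8-1}+o(1)$.

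Averaging over the labelling and letting $L\to\infty$, the worst error is at least

$$1-2e^{-n/200}-(1-2^{-8N/n})^{n/8-1}.$$

This tends to $1$ because $2^{-8N/n}\ge n^{-4/5}$. ∎

## 4 Proofs of the main results

### 4.1 Proof of Proposition 2.2

(i) Let $g$ be of class $C^1$ and $a_i(x)=\int_0^xh_i$. Since $a_i(0)=a_i(1)=0$,

$$\int h_i^2=\mathbb E[\partial_ig(U)a_i(U_i)]=-\mathbb E\big[(g(U)-\mathbb Eg(U))\big(h_i(U_i)+a_i(U_i)\partial_i\log c(U)\big)\big].$$

As $\sup a_i^2\le\int h_i^2$, this gives $\int h_i^2\le(1+\|\partial_i\log c\|_\infty)^2\,\mathrm{Var}\,g(U)$. Hence $B$ is bounded.

Let $\mathcal P$ be reversible. For bounded centred $f$, (A-i) gives $\pi(f\,\mathcal P^{2k}f)=O(\rho^{2k})$, so the spectral measure of $f$ is carried by $[-\rho,\rho]$. By density, the spectrum of $\mathcal P$ on centred functions lies in this interval. The remaining claims follow by summing the series defining $\Gamma$.

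(ii) Here $\Gamma(g)=\mathrm{Var}\,Bg(U)$. If $c\equiv1$, then $h_i(U_i)=\mathbb Eg(U)-\mathbb E[g(U)\mid U_i]$. So $B$ is a non-zero orthogonal projection and $\tau^\star=1$.

Otherwise $\log c$ is not a sum of univariate functions, so some $\partial_i\log c$ depends on the other coordinates $u_{-i}$. Take $g=v(u_i)w(u_{-i})/c$, with $v,w$ smooth and of zero Lebesgue integral. Then $\mathbb E[g(U)\mid U_j]=0$ for all $j$, and therefore

$$\mathrm{Var}\,Bg(U)=\mathrm{Var}\,g(U)+\mathrm{Var}\sum_jh_j(U_j),\qquad h_i'(u_i)=v(u_i)\int w\,\partial_i\log c\,du_{-i}.$$

We can choose $v,w$ so that $h_i'\not\equiv0$. Since $c>0$, the last variance is then positive. ∎

### 4.2 Proof of Theorem 2.3

We may assume $n$ large. The letter $K$ denotes constants as in the statement. The letter $\Theta$ denotes quantities of the form $Km^\omega$, where **$\omega$ depends only on $d$, and not on $\alpha$ or $r$**. Both may change from line to line. Put $q=\lceil\log^2n\rceil$. Then $q\le\Theta$, and $\rho^q$ decays faster than any power of $n$. By Section A.2, the dimension $J$ and the derivatives of $\phi$ of order at most $2$ are bounded by $\Theta$. Set

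$$\mu=\mathbb E\phi(U),\quad\Sigma=\mathrm{Cov}\,\phi(U),\quad\Gamma=\Gamma(\phi),\quad f=B\phi\circ\mathsf u,\quad S_I=\sum_{k\in I}f(\mathcal Z_k).$$

Note that $\pi(f)=0$, $\sup|f|\le\Theta$ and $|\Gamma|\le\Theta$. By (A-i) and the Markov property, for every $j\ge0$,

$$d_{TV}\Big(\mathrm{Law}\big((\mathcal Z_k)_{k\le j},(\mathcal Z_k)_{k\ge j+q}\big),\ \mathrm{Law}\big((\mathcal Z_k)_{k\le j}\big)\otimes\mathbb P_\pi\Big)\le K\rho^q,\tag{4.1}$$

where $\mathbb P_\pi$ is the law of the stationary chain. The first lemma is a standard counting argument for mixing sequences, in the spirit of [Yos76].

**Lemma 4.1.** *Let $p\in\{1,2\}$. Let $\Psi(z;z_1,\dots,z_{2p})$ be bounded by $1$, with zero $\pi$-integral in each $z_j$ for all values of the other variables. For $k\le N$ and non-empty $I\subset\{1,\dots,N\}$,*

$$\Big|\sum_{l_1,\dots,l_{2p}\in I}\mathbb E\Psi(\mathcal Z_k;\mathcal Z_{l_1},\dots,\mathcal Z_{l_{2p}})\Big|\le\Theta|I|^p.$$

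*Proof.* Join two entries of $(0,k,l_1,\dots,l_{2p})$ when they differ by at most $q$. If some $l_j$ is isolated, two applications of (4.1) replace $\mathcal Z_{l_j}$ by an independent variable of law $\pi$. Such a term is at most $K\rho^q$, and these terms sum to at most $K$. If no $l_j$ is isolated, at most $p$ connected components avoid the entries $0$ and $k$. There are at most $K|I|^pq^{2p}$ such tuples. ∎

In particular,

$$|S_I|_4\le\Theta|I|^{1/2}.\tag{4.2}$$

**Lemma 4.2** (Linearization). *For non-empty $I\subset\{1,\dots,N\}$, we have $\big|\hat\mu_I-\mu-|I|^{-1}S_I\big|_2\le\Theta/|I|$.*

*Proof.* Let $e_i(z,z')=\mathbf 1_{\Phi^{(i)}(z')\le\Phi^{(i)}(z)}-\mathsf u_i(z)$, which has zero $\pi$-integral in $z'$. Whether or not there are ties,

$$R_{k,I}^{(i)}-W_k^{(i)}=|I|^{-1}\sum_{l\in I}e_i(\mathcal Z_k,\mathcal Z_l).$$

Lemma 4.1 gives $\mathbb E|R_{k,I}-W_k|^4\le\Theta|I|^{-2}$. Put $\Lambda(z,z')=\sum_i\partial_i\phi(\mathsf u(z))e_i(z,z')$. By Taylor's formula, up to an error of $L_2$ norm at most $\Theta/|I|$,

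$$\hat\mu_I=\frac1{|I|}\sum_{k\in I}\phi(W_k)+\frac1{|I|^2}\sum_{k,l\in I}\Lambda(\mathcal Z_k,\mathcal Z_l).$$

By (A-ii) and (2.1), $\bar\Lambda(z'):=\int\Lambda(z,z')\pi(dz)=f(z')-\phi(\mathsf u(z'))+\mu$. The kernel $\Lambda-\bar\Lambda$ is bounded by $\Theta$ and has zero $\pi$-integral in each variable. Expanding the square and applying Lemma 4.1 with $p=2$, its sum over $k,l\in I$ has $L_2$ norm at most $\Theta|I|$. ∎

For laws on $\mathbb R^J$ we use the distance $\mathsf w(X,X')=\inf\mathbb E(|X-X'|\wedge1)$, where the infimum is over couplings.

**Lemma 4.3** (Gaussian approximation). *We have*

$$\mathsf w\big(\sqrt N(\hat\mu-\mu),\mathcal N(0,\Gamma)\big)\le\Theta n^{-1/16},\qquad\mathbb E|\hat\Gamma-\Gamma|\le\Theta n^{-1/4}.$$

*Proof.* Let $I_a'$ be $I_a$ without its first $q$ elements, and let $\zeta_a=b^{-1/2}S_{I_a'}$. By repeated use of (4.1), outside an event of probability at most $KA\rho^q$, the $\zeta_a$ coincide with i.i.d. centred vectors $\zeta_a^*$ built from stationary blocks. All these vectors are bounded by $\Theta\sqrt b$, so that event is negligible in the moment bounds below. By (4.2), $|\zeta_a^*|_4\le\Theta$. The stationary covariance of $f$ at lag $j$ is at most $\Theta\rho^{|j|}$, whence

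$$|\mathrm{Cov}\,\zeta_a^*-\Gamma|\le\Theta/b.\tag{4.3}$$

At most $Aq+b\le\Theta n^{1/2}$ times lie outside the sets $I_a'$. Lemma 4.2 and (4.2) thus give

$$\Big|\sqrt N(\hat\mu-\mu)-A^{-1/2}\sum_a\zeta_a^*\Big|_2\le\Theta n^{-1/4}.$$

Apply Theorem A.1 to the vectors $A^{-1/2}\zeta_a^*$, with $\varepsilon=n^{-1/16}$. Their third moments sum to at most $\Theta n^{-1/4}$. So their sum is within $\mathsf w$-distance $\Theta n^{-1/16}$ of $\mathcal N(0,\mathrm{Cov}\,\zeta_1^*)$. The first claim follows from (4.3) and the inequality $|M^{1/2}-M'^{1/2}|\le|M-M'|^{1/2}$ for positive semi-definite matrices.

Next, Lemma 4.2 and (4.2) give $|\sqrt b(\hat\mu_{I_a}-\hat\mu)-\zeta_a^*|_2\le\Theta n^{-1/4}$. By the Cauchy–Schwarz inequality, $\hat\Gamma$ is within $\Theta n^{-1/4}$ in $L_1$ of $A^{-1}\sum_a\zeta_a^*\zeta_a^{*\top}$. This i.i.d. average is within $\Theta A^{-1/2}$ of its mean in $L_2$. We conclude with (4.3). ∎

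We now prove the theorem, taking $r\ge d+2/\alpha$.

**Step 1: the estimated density.** Let $\vartheta=\int\phi\log c$ and $\vartheta_0=\int\log c$. By Section A.2,

$$\|c-1-\mu\cdot\phi\|_\infty+\|\log c-\vartheta_0-\vartheta\cdot\phi\|_\infty\le Km^{d-r}\le Kn^{-2}.\tag{4.4}$$

Since $|\hat\mu-\mu|_2\le\Theta n^{-1/2}$, we obtain $\mathbb E\|\hat c-c\|_\infty\le\Theta n^{-1/2}$. The event $\mathcal G=\{\|\hat c-c\|_\infty\le\frac12\min c\}$ therefore has probability at least $1-\Theta n^{-1/2}$. On $\mathcal G$, the function $\hat c$ is a probability density, the spectra of $\Sigma$ and $\hat\Sigma$ lie in $[1/K,K]$, and

$$|\hat\vartheta-\vartheta|+|\hat\Sigma-\Sigma|\le\Theta\|\hat c-c\|_\infty.\tag{4.5}$$

**Step 2: the law of $t$.** Set $t=\hat\mu$ when $\min\hat c\le0$, and write $D=D(\Sigma,\Gamma)$. The maps $M\mapsto M^{\pm1/2}$ are Lipschitz on matrices with spectrum in $[1/K,K]$, and $M\mapsto M_+$ is $1$-Lipschitz for the Frobenius norm. Together with the square-root inequality, this gives on $\mathcal G$

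$$|D(\hat\Sigma,\hat\Gamma)-D|\le\Theta\big(|\hat\Sigma-\Sigma|+|\hat\Gamma-\Gamma|\big)^{1/2}.$$

The right side has expectation at most $\Theta n^{-1/8}$ on $\mathcal G$. As $\xi$ is independent of the chain, Lemma 4.3 yields

$$\mathsf w\big(\sqrt n(t-\mu),\mathcal N(0,\Sigma')\big)\le\Theta n^{-1/16},\tag{4.6}$$

where

$$\Sigma'=\tau^{-1}\Gamma+DD^\top=\Sigma^{1/2}\big(\mathrm{Id}\vee\tau^{-1}\Gamma(\Sigma^{-1/2}\phi)\big)\Sigma^{1/2}.$$

By the definition (2.2),

$$d_{TV}\big(\mathcal N(0,\Sigma'),\mathcal N(0,\Sigma)\big)\le\delta_\tau.\tag{4.7}$$

Let $t^*$ be the mean of $\phi$ over a sample of law $C^{\otimes n}$. Theorem A.1 also gives

$$\mathsf w\big(\sqrt n(t^*-\mu),\mathcal N(0,\Sigma)\big)\le\Theta n^{-1/16}.\tag{4.8}$$

**Step 3: rounding.** The random grid separates two fixed points $x,y$ with probability at most $1\wedge(\sqrt J|x-y|/\eta)$. Passing to cubes therefore turns (4.6) and (4.8) into total variation bounds, at the price of a factor $\sqrt J\,n^{1/32}$. It does not increase the distance (4.7). Hence

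$$d_{TV}\big(\mathrm{Law}\,Q(t),\mathrm{Law}\,Q(t^*)\big)\le\delta_\tau+\Theta n^{-1/32}.\tag{4.9}$$

**Step 4: conditional sampling.** For a cube $Q$, let $\hat\nu_Q$ be the law used in line 5. Let $\nu_Q$ be $C^{\otimes n}$ conditioned on $\{n^{-1}\sum_k\phi(v_k)\in Q\}$, with the same default when this set is null. Then $C^{\otimes n}=\mathbb E\nu_{Q(t^*)}$. So $\mathbb E\nu_{Q(t)}$ is within the bound (4.9) of $C^{\otimes n}$.

On $\mathcal G$, by (4.4), the oscillation of $\log(d\hat\nu_Q/d\nu_Q)$ is at most

$$n|\hat\vartheta-\vartheta|\sqrt J\,\eta+K/n,$$

simultaneously for all $Q$. This oscillation bounds $d_{TV}(\hat\nu_Q,\nu_Q)$. By (4.5), its expectation on $\mathcal G$ is at most $\Theta n^{-1/32}$. Adding $\mathbb P(\mathcal G^c)$, we obtain

$$\mathrm{err}_n(T_n,\mathcal P)\le\delta_\tau+Km^\omega n^{-1/32},$$

with $\omega$ depending only on $d$. Choose $\alpha$ so that $\alpha\omega\le\frac1{32}-\frac1{40}$, and then $r=\lceil d+2/\alpha\rceil$. ∎

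### 4.3 Proof of Theorem 2.4

A good converter provides an estimator of $\int g\,dC$, which we compare with an information bound. As in [GW95, GW99], the bound comes from tilting the kernel. The tilted chain need not have a smooth copula. We repair this by a Metropolis step which rejects too rarely to be noticed in $N$ steps, an idea related to the locally balanced proposals of [Zan20].

Let $g$ be a vector in the second supremum of (2.2). Rotate it so that $\Gamma=\Gamma(g)$ is diagonal, and discard the coordinates with eigenvalue at most $\tau$. This does not change the distance in (2.2), which we call $\delta$. We may assume that some coordinate remains. The set $E$ where the density of $\mathcal N(0,\tau\mathrm{Id})$ is at least that of $\mathcal N(0,\Gamma)$ is a centred ellipsoid, and

$$\delta=\mathcal N(0,\tau\mathrm{Id})(E)-\mathcal N(0,\Gamma)(E).\tag{4.10}$$

Put $f=Bg\circ\mathsf u$. In this proof, $K$ may depend on all the objects which are fixed before $\theta$ and $n$.

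**Step 1: perturbing the invariant law.** Let $s$ be a bounded vector function of $z$, of the same dimension as $g$, such that $\pi(s)=0$ and $\mathbb E[s(\mathcal Z)\mid U]=p(U)$ for a polynomial $p$. Such functions are dense among centred functions of $L_2(\pi)$. Indeed, for bounded centred $s_0$, take $s_0-\mathbb E[s_0\mid U]+p(U)$, with $p$ centred and close to $\mathbb E[s_0\mid U]$.

For small $\theta$, let $\pi_\theta=(1+\theta\cdot s)\pi$. Under $\pi_\theta$, the vector $U$ has density $c\,(1+\theta\cdot p)$ and marginal c.d.f.'s

$$G_\theta^{(i)}(x)=x+\theta\cdot\mathbb E[p(U)\mathbf 1_{U_i\le x}].$$

These are smooth diffeomorphisms of $[0,1]$. So (A-ii) and (A-iii) hold for $\pi_\theta$, and the density of its copula $C_\theta$ tends to $c$ in $C^r$ as $\theta\to0$. Moreover,

$$\psi(\theta):=\int g\,dC_\theta=\mathbb E\big[(1+\theta\cdot p(U))\,g(G_\theta(U))\big].$$

Differentiating at $0$ and using Fubini's theorem,

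$$\dot\psi=\mathbb E[Bg(U)p(U)^\top]=\pi(fs^\top).\tag{4.11}$$

**Step 2: perturbing the kernel.** By (A-i), $|\mathcal P^ks|\le K(1\wedge\rho^k\mathcal L)\le K\rho^{k/4}\mathcal L^{1/4}$. Hence $a=\sum_{k\ge0}(-\mathcal P)^ks$ satisfies

$$a+\mathcal Pa=s,\qquad|a|^4\le K\mathcal L.$$

Let $a_\theta=a\mathbf 1_{|a|\le|\theta|^{-1/2}}$ and $v_\theta=1+\theta\cdot(a_\theta+\mathcal Pa_\theta)$. For small $\theta$, the Markov kernel

$$\mathcal Q_\theta(z,dz')=\frac{1+\theta\cdot(a_\theta(z)+a_\theta(z'))}{v_\theta(z)}\,\mathcal P(z,dz')$$

is reversible with respect to $v_\theta\pi$. Put $\varrho_\theta=(1+\theta\cdot s)/v_\theta$. Let $\mathcal P_\theta$ propose from $\mathcal Q_\theta$ and accept with probability $1\wedge\varrho_\theta(z')/\varrho_\theta(z)$. This kernel is reversible with respect to $\pi_\theta$.

The density of $\mathcal Q_\theta$ with respect to $\mathcal P$ and the acceptance probability are both $1+O(|\theta|^{1/2})$, uniformly in $z,z'$. Thus $\|\mathcal P_\theta-\mathcal P\|_{\mathcal L}\le K|\theta|^{1/2}$. By Section A.1 and Step 1, for small $\theta$, the kernel $\mathcal P_\theta$ belongs to $\mathfrak O$ and satisfies (A-i) with uniform constants.

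We also have $|a-a_\theta|\le|\theta|^{3/2}|a|^4$ and $\mathcal P\mathcal L\le K\mathcal L$. Since $a+\mathcal Pa=s$, it follows that

$$|\varrho_\theta-1|\le K|\theta|^{5/2}\mathcal L.$$

The rejection probability from $z$ is therefore at most $K|\theta|^{5/2}\mathcal L(z)$. The laws of $N$ steps of $\mathcal P_\theta$ and of $\mathcal Q_\theta$ differ by at most $KN|\theta|^{5/2}$ in total variation. This tends to $0$ for $\theta=h/\sqrt N$ with $h$ fixed.

**Step 3: local asymptotic normality.** The likelihood ratio of the $\mathcal Q_\theta$-chain with respect to the $\mathcal P$-chain is $\prod_{k\le N}(1+\theta\cdot\Delta_k^\theta)$, where

$$\Delta_k^\theta=\frac{a_\theta(\mathcal Z_k)-\mathcal Pa_\theta(\mathcal Z_{k-1})}{v_\theta(\mathcal Z_{k-1})}.$$

Let $\Delta_k=a(\mathcal Z_k)-\mathcal Pa(\mathcal Z_{k-1})$. Under $\mathcal P$, both sequences are martingale differences, and

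$$|\theta\cdot\Delta_k^\theta|\le K|\theta|^{1/2},\qquad\mathbb E|\Delta_k|^4\le K,\qquad\mathbb E|\Delta_k^\theta-\Delta_k|^2\le K|\theta|.$$

The last bound uses $|a-a_\theta|^2\le|\theta||a|^4$. For $\theta=h/\sqrt N$, the log-likelihood ratio is thus

$$\frac1{\sqrt N}\sum_kh\cdot\Delta_k-\frac1{2N}\sum_k(h\cdot\Delta_k)^2+o_{\mathbb P}(1).$$

By the ergodic theorem and the martingale central limit theorem, the expansion required in Theorem A.2 holds with

$$\mathcal I=\pi\big(a\,(\mathrm{Id}-\mathcal P^2)a^\top\big)=\pi\big(s\,\mathcal S^{-1}s^\top\big).\tag{4.12}$$

As $s\to\mathcal Sf$ in $L_2(\pi)$, both (4.11) and (4.12) tend to $\Gamma$. In particular $\mathcal I$ is invertible for $s$ close to $\mathcal Sf$, and $\Gamma_s:=\dot\psi\,\mathcal I^{-1}\dot\psi^\top$ tends to $\Gamma$.

**Step 4: conclusion.** Consider the event

$$\mathcal E_h=\Big\{\sqrt N\Big(\frac1n\sum_{k=1}^ng(V_k)-\psi(h/\sqrt N)\Big)\in E\Big\}.$$

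If the $V_k$ are i.i.d. with law $C_{h/\sqrt N}$, the Lindeberg theorem shows that its probability tends to $\mathcal N(0,\tau\mathrm{Id})(E)$ for each $h$. If they are the output of $T_n$ on the chain $\mathcal P_{h/\sqrt N}$, Theorem A.2 and Step 2 give

$$\sup_{H\text{ finite}}\ \liminf_n\ \max_{h\in H}\mathbb P_h(\mathcal E_h^c)\ge\mathcal N(0,\Gamma_s)(E^c).$$

Comparing the two probabilities of $\mathcal E_h$,

$$\liminf_n\ \sup_{\mathcal P'\in\mathfrak O}\mathrm{err}_n(T_n,\mathcal P')\ge\mathcal N(0,\tau\mathrm{Id})(E)-\mathcal N(0,\Gamma_s)(E).$$

Let $s\to\mathcal Sf$. By (4.10) the right side tends to $\delta$. It remains to take the supremum over $g$. ∎

## 5 Conclusion

For reversible geometrically ergodic samplers and smooth positive copula densities, an independent copula sample costs $\tau^\star$ steps of the chain, and $\delta_\tau$ gives the minimax error under a smaller budget. The constant accounts for both the autocorrelation and the unknown marginals. In the factor model (1.1), these contribute factors of order $1/(1-\kappa)$ and $d$ respectively.

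We have not treated unbounded copula densities or the converse for non-reversible chains. The exponent $1/40$ and the order $r$ are not optimized, and we do not claim that line 5 of Algorithm 1 can be run efficiently.

## A Appendix

### A.1 Stability of geometric ergodicity

Let $\mathcal P$ satisfy (A-i), and choose $k\ge1$ with $K_0\rho^k\le1/4$. If a Markov kernel $\mathcal P'$ is close enough to $\mathcal P$ in $\|\cdot\|_{\mathcal L}$, then $\|\mathcal P'^k-\pi\|_{\mathcal L}\le1/2$. So $\mathcal P'^k$ contracts signed measures $\nu$ of total mass zero by a factor $1/2$ in the norm $|\nu|(\mathcal L)$. By the fixed point theorem, $\mathcal P'$ has an invariant law $\pi'$ with $\pi'(\mathcal L)\le2K_0$. It satisfies (A-i) with constants depending only on $K_0$ and $\rho$.

### A.2 Polynomial approximation

The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ is bounded by $\sqrt{2j+1}$. Hence $1+|\phi|^2\le m^{2d}$. Markov's inequality for polynomials then gives $|\partial_i\phi|\le2m^{d+2}$ and $|\partial_i\partial_j\phi|\le4m^{d+4}$.

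By Jackson's theorem [Tim63, Chapter 5], every $v\in C^r([0,1]^d)$ is uniformly within $K_{d,r}\|v\|_{C^r}m^{-r}$ of the span of $1$ and $\phi$. The orthogonal projection on this span has norm at most $m^d$ for the supremum norm. Its uniform error is therefore at most $2K_{d,r}\|v\|_{C^r}m^{d-r}$.

### A.3 Two classical theorems

**Theorem A.1** (Yurinskii's coupling, [Pol02, Chapter 10, Theorem 10]). *Let $X_1,\dots,X_A$ be independent centred vectors in $\mathbb R^J$ with sum $S$. Let $\varepsilon>0$ and $x=J\varepsilon^{-3}\sum_a\mathbb E|X_a|^3<\infty$. There is a coupling of $S$ with $S'\sim\mathcal N(0,\mathrm{Cov}\,S)$ such that*

$$\mathbb P(|S-S'|>3\varepsilon)\le C_0\,x\,(1+|\log x|),$$

*where $C_0$ is universal.*

**Theorem A.2** (Local asymptotic minimax theorem, [VW96, Theorem 3.11.5]). *Let $\mathbb P_{N,h}$, $h\in\mathbb R^J$, be probability measures such that, under $\mathbb P_{N,0}$,*

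$$\log\frac{d\mathbb P_{N,h}}{d\mathbb P_{N,0}}=h\cdot X_N-\tfrac12h^\top\mathcal Ih+o_{\mathbb P}(1),\qquad X_N\Rightarrow\mathcal N(0,\mathcal I),$$

*with $\mathcal I$ invertible. Let $\psi$ be differentiable at $0$ with derivative $\dot\psi$, and let $E$ be closed, convex and symmetric. For all possibly randomized estimators $\hat\psi_N$,*

$$\sup_{H\text{ finite}}\liminf_N\max_{h\in H}\mathbb P_{N,h}\Big(\sqrt N\big(\hat\psi_N-\psi(h/\sqrt N)\big)\notin E\Big)\ge\mathcal N\big(0,\dot\psi\,\mathcal I^{-1}\dot\psi^\top\big)(E^c).$$
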